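# A Short Convergence Proof of ISTA and FISTA for "Strongly + Semi" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Yuan and Zeng studied ISTA and FISTA for the sum of a smooth strongly convex function and a semiconvex function. They proved that the ISTA iterates converge, and that the two methods have rates $O(1/k)$ and $O(1/k^2)$. We derive all three results from one elementary estimate. It is the usual one-step estimate for FISTA, with an extra constant that allows long steps. When the acceleration parameter is frozen at this constant, the estimate gives the convergence of ISTA in a few lines. No subdifferential, monotone operator, cocoercivity property or fixed-point argument is needed. The proof keeps the original rate constants and covers the sharp range of step sizes for ISTA.

**Keywords:** ISTA, FISTA, semiconvex function, long step size, Lyapunov function, convergence rate.

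## 1 Introduction

Consider the model

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x), \tag{1.1}$$

with solution set $S$ and optimal value $F^*$. The "strongly + semi" convex setting of Guo, Yuan and Zeng [9] is the following.

**Assumption A.** The function $f:\mathbb R^n\to\mathbb R$ is strongly convex with constant $\rho_1\ge0$ and has a $\sigma$-Lipschitz gradient, where $\sigma>0$. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and semiconvex with constant $\rho_2\in[0,\rho_1]$. The set $S$ is nonempty.

This setting admits nonconvex penalties such as SCAD and MCP. For a step size $\alpha>0$, put

$$Ty:=\arg\min_{x\in\mathbb R^n}\Big\{g(x)+\frac1{2\alpha}\|x-y+\alpha\nabla f(y)\|^2\Big\}. \tag{1.2}$$

From any $x_0\in\mathbb R^n$, the iterative shrinkage/thresholding algorithm (ISTA) computes

$$x_{k+1}=Tx_k. \tag{1.3}$$

Its accelerated version FISTA [3] starts with $y_1=x_0$, $t_1=1$ and computes

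$$x_k=Ty_k,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}). \tag{1.4}$$

The main convergence theorem of [9], Theorem 4.4, says that the sequence (1.3) converges to a point of $S$ if

$$0<\alpha<\frac2{2\rho_1+s(\rho_1)},\qquad s(\rho_1):=\begin{cases}\sigma-\rho_1,&0\le\rho_1\le\sigma/2,\\ \sqrt{\sigma^2-\rho_1^2},&\sigma/2<\rho_1\le\sigma.\end{cases} \tag{1.5}$$

Theorems 5.3 and 6.3 of [9] add the rates $O(1/k)$ and $o(1/k)$ for ISTA and $O(1/k^2)$ for FISTA. They require $\alpha\le1/\sigma$, with strict inequality if $\rho_1=\sigma$.

We prove all of these results, working under the condition

$$0<\alpha<\frac2{\sigma+\rho_2}. \tag{1.6}$$

Nothing is lost in this way. Since $s(\rho_1)\ge\sigma-\rho_1$ and $\rho_1\ge\rho_2$, condition (1.5) implies (1.6). The hypotheses of the rate theorems give $\alpha\sigma\le1$ and $\alpha\rho_2<1$, so they imply (1.6) too.

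The difficulty lies in the long steps $\alpha>1/\sigma$, for which the local model minimized in (1.2) need not majorize $F$. The earlier proofs known to us in this setting handle such steps by operator theory. The proof in [9] identifies $S$ with the fixed points of $T$ and expresses $T$ through the resolvent of a maximal monotone operator. It applies the Baillon–Haddad theorem twice to reach Fejér monotonicity, then shows that $x_{k+1}-x_k\to0$ and uses the continuity of $T$. The case $\rho_1=\sigma$ and the rates need further arguments.

The range (1.6) is due to Bayram [2, Proposition 6], who works with averaged operators and the Krasnosel'skii–Mann theorem; one of his lemmas is disputed in [9]. He also gives a proof by function values for quadratic $f$ and $\alpha<1/\sigma$, and notes that it does not extend to long steps. Giselsson and Moursi [8, Theorem 7.7] treat the same setting through a calculus for compositions of Lipschitz operators. One can also move the quadratic $\frac{\rho_2}2\|\cdot\|^2$ from $f$ to $g$ and rescale the step (compare [2] and [5, Proposition 4.1]). This reduces the problem to the convex case, where the long steps still have to be dealt with.

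The closest arguments to ours concern convex $g$. Salzo [12] avoids the Baillon–Haddad theorem by combining quasi-Fejér sequences with a sufficient decrease condition. Lee and Wright [11, Theorem 5] derive a distance estimate with an error term and control the error by a separate decrease estimate. They reach an inequality of the same form as (3.6) below, and deduce boundedness and the rate $o(1/k)$. For strongly convex $F$, Briceño-Arias [5, Remark 3.2] obtains a linear rate for ISTA from an intermediate inequality in his analysis of FISTA.

Our simplification is that long steps need no separate argument. We keep one constant $\tau\ge1$ in the standard FISTA estimate. ISTA is then the special case $t=\tau$, and no error term appears. The proof that the iterates converge does not even use that $F(x_k)$ decreases. The ingredients of the estimate are classical and are credited in Remark 3.1. Only this use of them is, to our knowledge, new.

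Section 2 proves the two elementary facts we need. Section 3 contains the common estimate and the convergence theorem. The rates for ISTA and FISTA follow in Sections 4 and 5, and Section 6 concludes. An appendix covers backtracking.

## 2 Preliminaries

We use the convention $0\cdot(+\infty)=0$, because $x_0$ may lie outside the domain of $g$.

**Definition 2.1.** A function $h$ is *strongly convex* with constant $\mu\ge0$ if $h-\frac\mu2\|\cdot\|^2$ is convex. It is *semiconvex* with constant $\omega\ge0$ if $h+\frac\omega2\|\cdot\|^2$ is convex.

Under Assumption A, the function $F$ is therefore proper, lower semicontinuous and convex. The next two lemmas are standard.

**Lemma 2.1.** Under Assumption A, for all $x,y\in\mathbb R^n$,

$$\frac{\rho_2}2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\sigma2\|x-y\|^2. \tag{2.1}$$

In particular, $\rho_2\le\sigma$.

*Proof.* The lower bound is the tangent inequality for the convex function $f-\frac{\rho_2}2\|\cdot\|^2$. For the upper bound, write the middle term as $\int_0^1\langle\nabla f(y+\lambda(x-y))-\nabla f(y),x-y\rangle\,d\lambda$. The integrand is at most $\sigma\lambda\|x-y\|^2$. □

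**Lemma 2.2.** Let $Q:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and strongly convex with constant $m>0$. Then $Q$ has a unique minimizer $z$, and

$$Q(z)\le Q(x)-\frac m2\|x-z\|^2,\quad\forall x\in\mathbb R^n. \tag{2.2}$$

*Proof.* The proper convex function $Q-\frac m2\|\cdot\|^2$ has an affine minorant. Hence $Q$ is coercive and attains its minimum at some $z$. For $0<\lambda<1$,

$$Q(z)\le Q(z+\lambda(x-z))\le(1-\lambda)Q(z)+\lambda Q(x)-\frac m2\lambda(1-\lambda)\|x-z\|^2.$$

Subtract $(1-\lambda)Q(z)$, divide by $\lambda$ and let $\lambda\to0$. This gives (2.2), and with it uniqueness. □

## 3 Convergence of ISTA: step sizes below $2/(\sigma+\rho_2)$

### 3.1 A common estimate

For $\alpha$ satisfying (1.6), define

$$m:=\frac1\alpha-\rho_2,\qquad \tau:=\max\Big\{1,\ \frac{m}{2/\alpha-\sigma-\rho_2}\Big\},\qquad V:=\frac2m(F-F^*). \tag{3.1}$$

We have $m>0$ by (1.6) and $\rho_2\le\sigma$. Also, $\tau=1$ exactly when $\alpha\le1/\sigma$. The function $V$ is nonnegative, convex and lower semicontinuous, and its zero set is $S$.

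**Lemma 3.1.** Suppose Assumption A and (1.6) hold. For every $y\in\mathbb R^n$, the point $Ty$ is well defined and $V(Ty)<+\infty$. With $d:=Ty-y$,

$$V(Ty)\le V(x)+2\langle x-y,d\rangle-\frac1\tau\|d\|^2,\quad\forall x\in\mathbb R^n. \tag{3.2}$$

Consequently, if $y=p+(u-p)/t$ with $p,u\in\mathbb R^n$ and $t\ge1$, then

$$\frac{t^2}\tau V(Ty)+\Big\|u+\frac t\tau d-x^*\Big\|^2\le\frac{t^2-t}\tau V(p)+\|u-x^*\|^2,\quad\forall x^*\in S. \tag{3.3}$$

*Proof.* Up to an additive constant, the function minimized in (1.2) is

$$Q(x):=g(x)+f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\alpha}\|x-y\|^2.$$

It is strongly convex with constant $m$. By Lemma 2.2, $Ty$ is well defined and $g(Ty)<+\infty$. Applying in turn the upper bound in (2.1), then (2.2), then the lower bound in (2.1), we get

$$\begin{aligned}F(Ty)+\frac12\Big(\frac1\alpha-\sigma\Big)\|d\|^2&\le Q(Ty)\le Q(x)-\frac m2\|x-Ty\|^2\\&\le F(x)+\frac m2\big(\|x-y\|^2-\|x-Ty\|^2\big).\end{aligned} \tag{3.4}$$

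The last bracket equals $2\langle x-y,d\rangle-\|d\|^2$, and $m+1/\alpha-\sigma\ge m/\tau$ by (3.1). This proves (3.2).

Now take $x=p+(x^*-p)/t$. Then $x-y=(x^*-u)/t$, and $V(x)\le(1-1/t)V(p)$ by convexity. Multiplying (3.2) by $t^2/\tau$ gives

$$\frac{t^2}\tau V(Ty)\le\frac{t^2-t}\tau V(p)+2\Big\langle x^*-u,\frac t\tau d\Big\rangle-\Big\|\frac t\tau d\Big\|^2,$$

which is (3.3) with the square expanded. □

**Remark 3.1.** For convex $g$, inequality (3.2) is the basic proximal gradient inequality of [3, Lemma 2.3]; see [1, Lemma 5] for arbitrary step sizes. Its derivation from the strong convexity of $Q$ is well known; see, e.g., [7, Theorem 8.5]. The test point $p+(x^*-p)/t$ is the one used for FISTA in [6, 9].

### 3.2 Convergence of the iterates

**Theorem 3.1.** Suppose Assumption A holds and $0<\alpha<2/(\sigma+\rho_2)$. Then, for every $x_0\in\mathbb R^n$, the ISTA sequence (1.3) converges to a point of $S$.

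*Proof.* For $x^*\in S$, let

$$E_k(x^*):=(\tau-1)V(x_k)+\|x_k-x^*\|^2, \tag{3.5}$$

which is nonnegative, and finite for $k\ge1$. With $p=u=y=x_k$ and $t=\tau$, inequality (3.3) reads

$$E_{k+1}(x^*)+V(x_{k+1})\le E_k(x^*). \tag{3.6}$$

Hence $\{x_k\}$ is bounded and $\sum_{k\ge1}V(x_k)<+\infty$, so $V(x_k)\to0$. Some subsequence converges to a point $\bar x$, and $\bar x\in S$ by lower semicontinuity. Thus (3.6) applies with $x^*=\bar x$. The sequence $E_k(\bar x)$ is nonincreasing and tends to $0$ along the subsequence. Therefore $\|x_k-\bar x\|^2\le E_k(\bar x)\to0$. □

**Remark 3.2.** Since (1.5) implies (1.6), Theorem 3.1 contains [9, Theorem 4.4], including the cases $\rho_1=\rho_2$ and $\rho_1=\sigma$. For $\rho_2=0$ it gives the classical range $\alpha<2/\sigma$.

**Remark 3.3.** The bound on $\alpha$ is sharp. Take $n=1$, $f(x)=\frac\sigma2x^2$ and $g(x)=-\frac{\rho_2}2x^2$ with $\rho_2<\sigma$. For $\alpha=2/(\sigma+\rho_2)$ we get $Ty=\frac{1-\alpha\sigma}{1-\alpha\rho_2}\,y=-y$, so ISTA oscillates from every $x_0\ne0$.

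## 4 Convergence rate of ISTA: step sizes below $2/(\sigma+\rho_2)$

The rates come from summing (3.6), so they need no further restriction on the step size.

**Theorem 4.1.** Suppose Assumption A holds and $0<\alpha<2/(\sigma+\rho_2)$. Then the ISTA sequence (1.3) satisfies $F(x_k)-F^*=o(1/k)$. Moreover, for all $k\ge1$ and $x^*\in S$,

$$F(x_k)-F^*\le\frac{1-\alpha\rho_2}{2\alpha k}\|x_0-x^*\|^2+\frac{\tau-1}k\big(F(x_0)-F^*\big). \tag{4.1}$$

*Proof.* Taking $x=y=x_k$ in (3.2) shows that $V(x_k)$ is nonincreasing. Together with (3.6), this gives

$$(k-j)V(x_k)\le\sum_{i=j+1}^kV(x_i)\le E_j(x^*),\qquad0\le j<k.$$

The choice $j=0$ is (4.1). The choice $j=\lfloor k/2\rfloor$, with $x^*$ equal to the limit $\bar x$ from Theorem 3.1, gives $kV(x_k)\le2E_{\lfloor k/2\rfloor}(\bar x)\to0$. □

**Remark 4.1.** If $\alpha\le1/\sigma$, then $\tau=1$ and the last term of (4.1) vanishes, even when $F(x_0)=+\infty$. We recover Theorems 5.1–5.3 and Corollary 5.1 of [9], with the same constant.

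## 5 Convergence rate of FISTA: step sizes up to $1/\sigma$

Here $\tau=1$, and letting $t$ vary in (3.3) gives the standard argument of [3, 6].

**Theorem 5.1.** Suppose Assumption A holds, $0<\alpha\le1/\sigma$ and $\alpha\rho_2<1$. Then the FISTA sequence (1.4) satisfies, for all $k\ge1$ and $x^*\in S$,

$$F(x_k)-F^*\le\frac{2(1-\alpha\rho_2)}{\alpha(k+1)^2}\|x_0-x^*\|^2. \tag{5.1}$$

*Proof.* The hypotheses imply (1.6) and $\tau=1$. Put $t_0:=0$, $u_0:=x_0$ and $u_k:=x_{k-1}+t_k(x_k-x_{k-1})$ for $k\ge1$. By (1.4), for $k\ge1$,

$$y_k=x_{k-1}+\frac{u_{k-1}-x_{k-1}}{t_k},\qquad u_k=u_{k-1}+t_k(x_k-y_k),\qquad t_k^2-t_k=t_{k-1}^2.$$

Thus (3.3), with $p=x_{k-1}$, $u=u_{k-1}$ and $t=t_k$, says that

$$W_k(x^*):=t_k^2V(x_k)+\|u_k-x^*\|^2$$

is nonincreasing. In particular, $t_k^2V(x_k)\le W_0(x^*)=\|x_0-x^*\|^2$. Since $t_1=1$ and $t_{k+1}\ge t_k+\frac12$, we have $t_k\ge(k+1)/2$, and (5.1) follows. □

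**Remark 5.1.** Theorem 5.1 contains Theorems 6.1–6.3 of [9], with the same constant.

**Remark 5.2.** Convergence of the FISTA iterates was left open in [9]. It has since been proved by Jang and Ryu [10] for smooth convex problems, and by Boţ, Fadili and Nguyen [4] for composite convex problems. Their argument applies under the hypotheses of Theorem 5.1, as follows.

The sequence $\{u_k\}$ is bounded, and $t_ku_k=t_k^2x_k-t_{k-1}^2x_{k-1}$. Hence

$$x_k=\frac1{t_k^2}\sum_{i=1}^kt_iu_i,\qquad\sum_{i=1}^kt_i=t_k^2\to\infty.$$

So $\{x_k\}$ is bounded, and its cluster points lie in $S$ by (5.1). If $a$ and $b$ are two of them, then $W_k(a)-W_k(b)=2\langle u_k,b-a\rangle+\|a\|^2-\|b\|^2$ converges. The weighted means $\langle x_k,b-a\rangle$ therefore converge too. This forces $\langle a,b-a\rangle=\langle b,b-a\rangle$, so $a=b$ and $\{x_k\}$ converges to a point of $S$.

## 6 Conclusions

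The convergence theorem and both rate theorems of [9] follow from Lemma 3.1. The constant choice $t=\tau$ in (3.3) describes ISTA, and the choice $t=t_k$ describes FISTA. Semiconvexity and long steps affect only the constants $m$ and $\tau$. The smoothness of $f$ enters only through the quadratic bounds (2.1), so no estimate on differences of gradients is needed after Lemma 2.1.

## Appendix: $O(1/k)$ convergence rate of ISTA with backtracking

Fix $L_0>\rho_2$ and $\eta>1$. At step $k\ge1$, the backtracking rule of [3, 9] takes $L_k$ to be the first of $L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\dots$ for which $x_k=Tx_{k-1}$, computed with $\alpha=1/L_k$, satisfies

$$f(x_k)\le f(x_{k-1})+\langle\nabla f(x_{k-1}),x_k-x_{k-1}\rangle+\frac{L_k}2\|x_k-x_{k-1}\|^2. \tag{A.1}$$

By (2.1), every trial value that is at least $\sigma$ is accepted. Hence $\rho_2<L_k\le\bar L:=\max\{L_0,\eta\sigma\}$.

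**Theorem A.1.** Under Assumption A, this sequence satisfies

$$F(x_k)-F^*\le\frac{\bar L-\rho_2}{2k}\|x_0-x^*\|^2,\quad\forall k\ge1,\ x^*\in S.$$

*Proof.* Form $Q$ with $y=x_{k-1}$ and $\alpha=1/L_k$. Then (A.1) says that $F(x_k)\le Q(x_k)$. The last two inequalities in (3.4) require of the step size only that $m=L_k-\rho_2>0$. Therefore

$$F(x_k)\le F(x)+\frac{L_k-\rho_2}2\big(\|x-x_{k-1}\|^2-\|x-x_k\|^2\big),\quad\forall x\in\mathbb R^n.$$

The choice $x=x_{k-1}$ shows that $F(x_k)$ is nonincreasing. For $x=x^*$ the bracket must be nonnegative, so $L_k$ may be replaced by $\bar L$. Summing over the first $k$ steps gives the bound. □

**Remark A.1.** For $L_0\le\eta\sigma$ this is [9, Theorem 8.1], whose proof tacitly uses that condition. Without it, $\bar L$ cannot be replaced by $\eta\sigma$. Indeed, take $f(x)=x^2/2$, $g=0$, $\sigma=1$, $\rho_1=\rho_2=0$, $\eta=2$ and $x_0=1$. Then $F(x_3)\to1/2$ as $L_0\to\infty$, whereas the bound with $\eta\sigma$ would be $1/3$.
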